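# A Short Proof That Maximum Nash Welfare Makes Fair Public Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In public decision making, $n$ players with nonnegative additive utilities must choose one alternative on each of several issues. Conitzer, Freeman, and Shah proved that the maximum Nash welfare solution is Pareto optimal, is proportional up to one issue, and gives every player a $1/n$ fraction of her round robin share and of her pessimistic proportional share. We give a short proof of all these guarantees, including for instances in which some player must receive zero utility. The idea is to fix one player, let each of the others claim at most one random issue, and observe that at most $n-1$ issues are claimed. With an additional argument, we also determine the worst-case approximation to both shares, which they left open up to a logarithmic factor. For $n\ge2$, it is the positive root of $\rho(1+\rho)^{n-1}=1$, which is $(1+o(1))\ln n/n$.

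## 1 Introduction

Maximizing the product of the players' utilities goes back to Nash's work on bargaining [9]. When indivisible private goods are divided among players with additive utilities, this rule is Pareto optimal and envy-free up to one good [4]. The proof compares two players at a time, which is possible because moving a good affects only its old and new owners.

Public decisions are different. A committee that changes one item on its agenda to please one member may hurt all the other members at once. Nevertheless, Conitzer, Freeman, and Shah [5] showed that the *maximum Nash welfare* (MNW) solution remains fair in this setting. Their central result is that every player either has her proportional share or can reach it by changing the decision on a single issue.

There is an easy reason for this in a special case. Suppose that each player other than $i$ draws all her utility from a single issue. Then at most $n-1$ issues matter to these players, and an MNW outcome gives $i$ her favorite alternative on all the rest. We show that the same count works in general, once each player's single issue is drawn at random.

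### 1.1 Our Results

We reprove the guarantees that [5, Theorems 4 and 8] establish for the MNW solution on public decisions, under the same assumptions. These are Pareto optimality (PO), proportionality up to one issue (Prop1), and a $1/n$ approximation to the round robin share (RRS) and the pessimistic proportional share (PPS). The approximation comes out directly for the larger maximin share (MMS).

The original proof of Prop1 is by contradiction. It first shows, by a separate argument, that a player for whom Prop1 fails has positive utility. It then rescales the utilities, selects an issue minimizing a ratio of losses to gains, bounds that ratio, applies an inequality for products, and ends with a quadratic estimate. The RRS bound takes a second argument by contradiction, with another selection of issues.

Our proof (Theorem 1) needs none of these steps. It has one lemma, which reads a product of utility ratios as a bound on a probability. Prop1 then follows from linearity of expectation, and the share guarantees follow from the pigeonhole principle. Players with zero utility are covered by the same computation.

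We also recover the upper bound of [5] on the approximation (Theorem 3) and prove a matching lower bound (Theorem 4). This last result is an addition, and the short proof does not depend on it. We do not revisit the results of [5] on other mechanisms, on computation, or on the stronger bounds for private goods.

| | PO | Prop1 | Lower bound for RRS, PPS | Upper bound for RRS, PPS |
|---|---|---|---|---|
| Conitzer et al. [5] | ✓ | ✓ | $1/n$ | $O(\log n/n)$ |
| This paper | ✓ (Th. 1) | ✓ (Th. 1) | $1/n$ (Th. 1), $\rho_n$ (Th. 4) | $\rho_n$ (Th. 3) |

*Table 1: Guarantees of the MNW solution for public decisions with nonnegative additive utilities and $n\ge2$ players. Here $\rho_n$ is the positive root of $\rho(1+\rho)^{n-1}=1$. Our bounds also hold for MMS.*

### 1.2 Related Work

The closest work is [5] itself, whose proof is the simplest we know of for this theorem. Two of its ideas remain in ours: testing the MNW outcome by handing issues to one player, and noting that the other players' normalized utilities sum to at most $n-1$. Our upper bound uses their construction with different values.

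Fain, Munagala, and Shah [6] sum the effects of single exchanges on a smoothed Nash welfare to obtain an approximate core under matroid constraints. Our sum over issues is in the same spirit, but their objective and their guarantee are different. Garg, Kulkarni, and Murhekar [7] prove PO, Prop1, and $1/n$-RRS for the MNW solution in the related problem of selecting a limited number of public goods. For private goods, Prop1 follows from the theorem of Caragiannis et al. [4], and Andersen et al. [2] establish it for monotone submodular valuations. Kahana [8] recently showed that a different rule achieves Prop1, RRS, and PO together for public decisions. His argument also averages the gains from changing single issues.

Our random experiment amounts to expanding a product of additive utilities into terms that pick one issue per player. This expansion is familiar from work on approximating the Nash welfare, notably that of Anari et al. [1]. We have not seen it used to prove the guarantees above.

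## 2 Model

We use the model and notation of [5], and write $[k]=\{1,\dots,k\}$.

**Public decision making.** There are players $N=[n]$ and issues $T=[m]$, with $n,m\ge1$. Issue $t$ has a finite nonempty set $A^t$ of alternatives, and player $i$ has utility $u_i^t(a)\ge0$ for each $a\in A^t$. An *outcome* $\mathbf c$ selects some $c_t\in A^t$ for every $t$. We write
$$u_i^t(\mathbf c)=u_i^t(c_t),\qquad u_i(\mathbf c)=\sum_{t\in T}u_i^t(\mathbf c),\qquad u^t_{\max}(i)=\max_{a\in A^t}u_i^t(a).$$
The *worth* of a set $B\subseteq T$ to player $i$ is $\sum_{t\in B}u^t_{\max}(i)$.

### 2.1 Efficiency and Fairness

**Pareto optimality.** An outcome is PO if no other outcome is at least as good for every player and strictly better for one.

**Proportionality up to one issue.** Let $\mathrm{Prop}_i=\frac1n\sum_{t\in T}u^t_{\max}(i)$. An outcome $\mathbf c$ satisfies Prop1 if every player $i$ has an issue $t$ with
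$$u_i(\mathbf c)-u_i^t(\mathbf c)+u^t_{\max}(i)\ge \mathrm{Prop}_i .$$

**Shares.** Let $p=\lfloor m/n\rfloor$, and rank the issues in nonincreasing order of worth to player $i$.

- $\mathrm{RRS}_i$ is the total worth of the issues of ranks $n,2n,\dots,pn$.
- $\mathrm{PPS}_i$ is the total worth of the last $p$ issues.
- $\mathrm{MMS}_i$, adapted from Budish [3], is the largest $\mu$ such that $T$ can be partitioned into $n$ possibly empty bundles, each worth at least $\mu$ to $i$.

An outcome $\mathbf c$ satisfies $\alpha$-RRS if $u_i(\mathbf c)\ge\alpha\cdot\mathrm{RRS}_i$ for all $i$. We define $\alpha$-PPS and $\alpha$-MMS likewise.

**Connections among the shares.** As noted in [5],
$$\mathrm{MMS}_i\ge\mathrm{RRS}_i\ge\mathrm{PPS}_i .$$
For the first inequality, deal the issues cyclically into $n$ bundles in order of rank. For each $k\le p$, the $k$th issue of every bundle has rank at most $kn$. The second inequality holds because any $p$ issues are worth at least as much as the last $p$.

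### 2.2 The Mechanism

The *Nash welfare* of an outcome is the product of all the players' utilities. Since it may be zero for every outcome, the MNW solution is defined as follows [4, 5]. Take any largest set $S$ of players who can simultaneously receive positive utility, and choose any outcome $\mathbf c$ maximizing $\prod_{j\in S}u_j(\mathbf c)$. We call $\mathbf c$ an *MNW outcome*. The players with positive utility under $\mathbf c$ are exactly those in $S$. Empty products equal $1$.

## 3 Fairness of the MNW Solution

We begin with the main theorem.

**Theorem 1** (Conitzer, Freeman, and Shah, with MMS added). *In every public decision making problem with nonnegative additive utilities, every MNW outcome satisfies PO, Prop1, and $1/n$-MMS, and hence $1/n$-RRS and $1/n$-PPS.*

Fix an MNW outcome $\mathbf c$ and a player $i$, and let $J=S\setminus\{i\}$. The outcome $\mathbf c$ maximizes the product of utilities over $S\cup\{i\}$. If $i\in S$, this is the definition, and otherwise the product is zero for every outcome because $S$ is largest. Dividing by $\prod_{j\in J}u_j(\mathbf c)>0$, we get
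$$u_i(\mathbf c)\ \ge\ u_i(\mathbf c')\prod_{j\in J}\frac{u_j(\mathbf c')}{u_j(\mathbf c)}\qquad\text{for every outcome }\mathbf c'.\tag{1}$$

Now let each player $j\in J$ independently *claim* one issue, choosing $t$ with probability $u_j^t(\mathbf c)/u_j(\mathbf c)$. At most $n-1$ issues are claimed. Call a set $B\subseteq T$ *free* if it contains no claimed issue. Let $\mathbf c^B$ be the outcome obtained from $\mathbf c$ by switching every issue in $B$ to a favorite alternative of player $i$.

**Lemma 2.** *For every $B\subseteq T$, we have $u_i(\mathbf c)\ge\Pr[B\text{ is free}]\cdot u_i(\mathbf c^B)$.*

*Proof.* Under $\mathbf c^B$, each $j\in J$ keeps her utility from the issues outside $B$. So $u_j(\mathbf c^B)/u_j(\mathbf c)$ is at least the probability that her claim lies outside $B$. By independence, the product of these probabilities is $\Pr[B\text{ is free}]$. Now apply (1) with $\mathbf c'=\mathbf c^B$. ∎

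*Proof of Theorem 1.* **PO.** If $\mathbf c'$ is at least as good as $\mathbf c$ for everyone, then (1) gives $u_i(\mathbf c)\ge u_i(\mathbf c')$. Since $i$ is arbitrary, nobody is strictly better off.

**Prop1.** Let $M=\max_{t\in T}u_i(\mathbf c^{\{t\}})$ be the most that $i$ can get by changing one issue. By Lemma 2, for every issue $t$,
$$u^t_{\max}(i)-u_i^t(\mathbf c)=u_i(\mathbf c^{\{t\}})-u_i(\mathbf c)\le\Pr[t\text{ is claimed}]\cdot M .$$
These probabilities sum to the expected number of claimed issues, so summing over $t$ gives
$$n\cdot\mathrm{Prop}_i-u_i(\mathbf c)\le(n-1)M .$$
Since $u_i(\mathbf c)\le M$, we conclude that $\mathrm{Prop}_i\le M$.

**MMS.** Partition $T$ into $n$ bundles, each worth at least $\mathrm{MMS}_i$ to $i$. With at most $n-1$ claims, at least one bundle is always free. Hence some bundle $B$ is free with probability at least $1/n$, and Lemma 2 gives $u_i(\mathbf c)\ge u_i(\mathbf c^B)/n\ge\mathrm{MMS}_i/n$. ∎

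It remains to recover the statement of [5] that the factor $1/n$ is tight up to $O(\log n)$. For $n\ge2$, let $\rho_n\in(0,1)$ be the unique positive solution of
$$\rho(1+\rho)^{n-1}=1 .$$
The left side is increasing in $\rho$. For any fixed $\gamma>0$, it equals $n^{\gamma-1+o(1)}$ at $\rho=\gamma\ln n/n$. Therefore $\rho_n=(1+o(1))\ln n/n$.

**Theorem 3.** *For every $n\ge2$ and $\alpha\in(\rho_n,1]$, there is a problem with $n$ players whose unique MNW outcome violates $\alpha$-PPS, and hence $\alpha$-RRS and $\alpha$-MMS.*

*Proof.* Write $\rho=\rho_n$ and choose $U\in(\rho,\alpha)$. There are $n$ issues, each with two alternatives $a$ and $b$. The nonzero utilities are as follows.

- On every issue, $b$ gives $1$ to player $n$.
- On issue $t<n$, $a$ gives $1$ to player $t$.
- On issue $n$, $a$ gives $U$ to player $n$ and $\rho$ to every other player.

Choosing $a$ everywhere yields Nash welfare $U(1+\rho)^{n-1}=U/\rho>1$. An outcome that chooses $b$ on issue $n$ has Nash welfare $1$ if it chooses $a$ everywhere else, and $0$ otherwise. Finally, keeping $a$ on issue $n$ and switching $k\ge1$ other issues to $b$ multiplies the Nash welfare by
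$$\frac{1+k/U}{(1+1/\rho)^k}\le\frac{1+k/U}{1+k/\rho}<1 .$$
So the unique MNW outcome chooses $a$ everywhere. It gives player $n$ utility $U<\alpha$, while $\mathrm{PPS}_n=1$. ∎

## 4 The Exact Approximation Ratio

The proof of Theorem 1 used only the count of claims to find a bundle that is free with probability $1/n$. Using their independence a second time shows that the example above is the worst case.

**Theorem 4.** *In every public decision making problem with $n\ge2$ players and nonnegative additive utilities, every MNW outcome satisfies $\rho_n$-MMS, and hence $\rho_n$-RRS and $\rho_n$-PPS.*

We will use the Weierstrass inequality $\prod_k(1-z_k)\ge1-\sum_kz_k$ for $z_k\in[0,1]$, which is the union bound for independent events. We also need a truncated variant.

**Lemma 5.** *If $x_1,\dots,x_n\ge0$ sum to $1$ and $0<\varepsilon<1$, then $\prod_{k=1}^n\max\{1-x_k,\varepsilon\}\ge\varepsilon(1-\varepsilon)$.*

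*Proof.* By convexity, $4^{-x}\le1-x$ on $[0,1/2]$. So if every $x_k\le1/2$, the product is at least $1/4\ge\varepsilon(1-\varepsilon)$.

Otherwise, say $x_1>1/2$. By the Weierstrass inequality, the factors with $k\ge2$ multiply to at least $x_1$. If $x_1\ge1-\varepsilon$, the whole product is at least $\varepsilon x_1\ge\varepsilon(1-\varepsilon)$. If $x_1<1-\varepsilon$, it is at least $(1-x_1)x_1\ge\varepsilon(1-\varepsilon)$, because $x(1-x)$ decreases on $[1/2,1]$. ∎

*Proof of Theorem 4.* Keep the notation of Section 3. We may assume that $\mathrm{MMS}_i>0$, and scale player $i$'s utilities so that $\mathrm{MMS}_i=1$. Let $U=u_i(\mathbf c)$, which is positive by Theorem 1, and let $\varepsilon=U/(1+U)$.

Partition $T$ into bundles $B_1,\dots,B_n$, each worth at least $1$ to $i$. Let $U_k=\sum_{t\in B_k}u_i^t(\mathbf c)$, and let $x_{jk}$ be the probability that player $j$ claims an issue in $B_k$. Since $u_i(\mathbf c^{B_k})\ge1+U-U_k$, Lemma 2 gives
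$$\prod_{j\in J}(1-x_{jk})\le\frac{U}{1+U-U_k}=\frac{\varepsilon}{1-U_k/(1+U)} .$$
This remains true when each factor on the left is replaced by $\max\{1-x_{jk},\varepsilon\}$. Indeed, if any factor changes, the new product is at most $\varepsilon$, while the right side is at least $\varepsilon$.

Multiplying over $k$, we obtain
$$\bigl(\varepsilon(1-\varepsilon)\bigr)^{n-1}\le\prod_{j\in J}\prod_{k=1}^n\max\{1-x_{jk},\varepsilon\}\le\frac{\varepsilon^n}{\prod_{k=1}^n\bigl(1-U_k/(1+U)\bigr)}\le\frac{\varepsilon^n}{1-\varepsilon}.$$
The first inequality uses Lemma 5 and $|J|\le n-1$. The last uses the Weierstrass inequality and $\sum_kU_k/(1+U)=\varepsilon$. Thus $(1-\varepsilon)^n\le\varepsilon$, which rearranges to $U(1+U)^{n-1}\ge1$. Hence $U\ge\rho_n$. ∎

## 5 Discussion

The fairness guarantees of Theorem 1 have a common source: a player loses out on a set of issues only to the extent that the others are likely to claim it. Single issues give Prop1, and the bundles of a partition give the share guarantees. For Prop1, the proof uses (1) only for outcomes that differ from $\mathbf c$ on one issue, so it also applies to outcomes that are optimal only in this local sense.

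Theorems 3 and 4 show that MMS, RRS, and PPS have the same worst-case ratio under the MNW solution for public decisions. For private goods they behave differently. There, the MNW solution satisfies PPS exactly and at least half of RRS [5], while its worst-case MMS ratio is $\Theta(1/\sqrt n)$ [4]. Our argument does not use the fact that a private good has a single owner, and it does not determine the exact RRS ratio in that setting.
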